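\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ei}{\mathbb{E}^{\circ}}
\newcommand{\Pid}{\mathbb{P}^{\circ}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cal}{Cal}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\gw}{gw}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\title{High-Accuracy Calibration in $d$ Dimensions Takes $\exp(\widetilde\Theta(\sqrt d))$ Rounds}
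\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many rounds a forecaster of adversarial $d$-dimensional outcomes needs in order to become $\eps$-calibrated. We show that $\exp(\sqrt d\cdot\mathrm{polylog}(d/\eps))$ rounds suffice, for every convex outcome set and every norm. For $\eps\le 1/d$, previously published bounds were exponential in $d$. The power $\sqrt d$ is optimal. As a consequence, for the simplex, the cube and the Euclidean ball, the logarithm of the minimax number of rounds equals $\min\{1/\eps,\sqrt d\}$ up to factors polylogarithmic in $d/\eps$. The same upper bound holds for swap regret in online linear optimization over any $d$-dimensional decision set.
\end{abstract}

\section{Introduction}

A probability forecast is useful only if it can be taken at face value. Calibration makes this demand precise: over the rounds on which a given forecast was issued, the outcomes should average to roughly that forecast. Foster and Vohra \cite{FV98} discovered that a randomized forecaster can meet the demand even when an adversary picks the outcomes. Abernethy, Bartlett and Hazan \cite{ABH} related Blackwell approachability \cite{Blackwell} to online linear optimization, and obtained from this a fast forecaster for a single binary event.

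Most forecasts concern more than one event, and here the picture is much worse. The approachability argument places a grid on the $d$-dimensional set of forecasts, and it needs $(1/\eps)^{O(d)}$ rounds to reach average error $\eps$ \cite{MS}. The cost of dimension was raised as an open problem soon afterwards \cite{AM,HK}. Peng \cite{Peng} showed that the grid can be avoided when $\eps$ is large, and that regime is now well understood. Fishelson and Mohri \cite{FM} need $d^{O(1/\eps)}$ rounds for the simplex and the cube, $\exp(O(1/\eps))$ rounds for the Euclidean ball, and $\exp(O(\sqrt d/\eps))$ rounds in an arbitrary norm. The first two bounds are tight when $d$ is large compared with $1/\eps$ \cite{Tang}.

These results exchange an exponential in $d$ for an exponential in $1/\eps$. At an accuracy such as $\eps=1/d$ they are all exponential in $d$, while the best lower bound is $\exp(\Omega(\sqrt d))$ \cite{Tang}. We prove that the lower bound is the right one.

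\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\|\cdot\|$ be a norm on $\R^d$, let $\Y\subset\R^d$ be a compact convex set of diameter at most $1$ in this norm, and let $0<\eps\le1/2$. For every
\[
T\ \ge\ \exp\big(C\sqrt d\,\log^{18}(d/\eps)\big)
\]
there is a forecaster whose expected calibration error after $T$ rounds is at most $\eps T$ against every adaptive adversary.
\end{thm}

Together with the earlier bounds, this determines the logarithm of the number of rounds for the three standard outcome sets, jointly in $d$ and $\eps$, up to polylogarithmic factors (Corollary~\ref{cor:tight}). It also gives swap regret $\eps T$ over any $d$-dimensional decision set in the same number of rounds (Corollary~\ref{cor:swap}). The theorem concerns rounds only. Our forecaster comes from the minimax theorem, and we make no claim about its running time. We have not tried to optimize the power of the logarithm.

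The proof rests on a statement about arbitrary random sequences of vectors, which we call \emph{steering}. If the sequence is long enough, one can name a point in advance and then weight the later terms, online, so that their weighted average is almost exactly that point. We take one window of time at each of many scales. The surprise in the short windows is cancelled by reweighting the rounds inside longer ones. For this to work, the convex hull of a long window must be wide compared with that surprise. The main geometric step (Lemma~\ref{lem:light}) shows that, across $k$ scales, the surprise has size about $d/k$ relative to such a hull, apart from a few directions that can be corrected separately. A group of $k$ longer windows can absorb a surprise of size about $k$. The two quantities balance at $k\approx\sqrt d$.

\paragraph{Related work}
The closest works are those of Fishelson and Mohri \cite{FM} and Tang \cite{Tang}. They follow Peng \cite{Peng} and Fishelson, Golowich, Mohri and Schneider \cite{FGMS}, whose use of many time scales goes back to the swap regret algorithms of \cite{DDFG,PR}. For swap regret in extensive-form games of size $d$, a lower bound of $\exp(\Omega(d^{1/14}))$ rounds at inverse-polynomial accuracy is proved in \cite{DFGSZ}. A separate line of work seeks the exact rate for one binary event \cite{Dagan,Noarov}. Our bound says nothing new when $d$ is fixed and $\eps\to0$.

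Several of our tools are borrowed. Proving calibration through the minimax theorem is due to Hart \cite{Hart}. Predicting at a random time and scale appears in Drucker \cite{Drucker}, and our entropy argument for near-independence is of the kind used in correlation rounding \cite{RT}. Our feedback rule is modelled on the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}, and we analyze it with the log-determinant potential familiar from online regression. The log-partition function in the proof of Lemma~\ref{lem:light} is a form of the universal barrier \cite{NN}. We sparsify a mixed strategy by sampling as in \cite{LY}, and pass to sampled forecasts by repetition as in \cite{FM}. Finally, we rely on two deep results in convex geometry: E.~Milman's mean width bound \cite{Milman} and the slicing theorem of Klartag and Lehec \cite{KL}.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. Logarithms are natural, and $C$ denotes absolute constants that may change from line to line.

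\subsection{Calibration}

In round $s$ the forecaster draws $p_s\in\Y$, and the adversary chooses $y_s\in\Y$. Both know the past, but the adversary does not see the current draw $p_s$.

\begin{defn}
The \emph{calibration error} after $T$ rounds is
\[
\Cal_T=\sum_{p\in\Y}\Big\|\sum_{s\le T:\ p_s=p}(y_s-p)\Big\|.
\]
We write $T^*(\Y,\eps)$ for the least $T\ge1$ at which some forecaster guarantees $\E\Cal_T\le\eps T$.
\end{defn}

\subsection{Tools from geometry and probability}

The Gaussian width of a bounded set $A$ is $\gw(A)=\E\sup_{a\in A}\ip{a}{\gamma}$, where $\gamma$ is a standard Gaussian vector. Its radius is $\sup_{a\in A}|a|$. We use the following results.

\begin{itemize}
\item[(F1)] If the uniform distribution on a convex body $P\subset\R^D$, $D\ge2$, has identity covariance, then $\gw(P)\le CD\log^2D$ \cite{Milman}, and $P$ has diameter at most $2(D+1)$ \cite{KLS}. No symmetry is needed; see \cite[(11) and (14)]{BK}.
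\item[(F2)] A log-concave random vector in $\R^n$ with covariance $\succeq s^2I$ has density at most $(C/s)^n$ \cite{KL}. Hence it lies in a given ball of radius $r$ with probability at most $(Cr/(s\sqrt n))^n$.
\item[(F3)] A bounded set $A$ contains a $\rho$-net of size at most $\exp(C\gw(A)^2/\rho^2)$ (Sudakov; see \cite[\S7.4]{Ver}).
\item[(F4)] Suppose $\Prob(|\ip a\xi|>x)\le2e^{-x^2/K^2}$ for all unit vectors $a$ and all $x>0$. If $A$ has radius $r$, then $\sup_{a\in A}\ip a\xi\le CK(\gw(A)+ur)$ with probability at least $1-2e^{-u^2}$ (Talagrand; see \cite[\S8.5--8.6]{Ver}).
\item[(F5)] Let $\Delta_j$ be symmetric $D\times D$ martingale differences with $\|\Delta_j\|_{\rm op}\le b$ and $\sum_j\E[\Delta_j^2\mid\text{past}]\preceq vI$. Then $\Prob(\lambda_{\max}(\sum_j\Delta_j)\ge x)\le D\exp\big(-\frac{x^2/2}{v+bx/3}\big)$ \cite{Tropp}.
\item[(F6)] A sum of $r$ vector martingale differences, each of Euclidean norm at most $b$, has norm exceeding $x$ with probability at most $2e^{-x^2/(2rb^2)}$ \cite{Pinelis}.
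\end{itemize}

\subsection{The geometry of a block}\label{sec:block}

Fix a dimension $D\ge2$ and an integer $L\ge C_0\log D$, where $C_0$ is a sufficiently large absolute constant. Set
\begin{gather*}
\zeta=e^{-L},\qquad B=\lceil e^L\rceil,\qquad \theta=L^{-2},\\
n=\lceil\sqrt D\rceil L^{12},\qquad k=nL^4,\qquad \sigma=nL^{-9},\qquad \rho=L^2/\sqrt k.
\end{gather*}
We use freely that $L$ exceeds any given absolute constant, that $D,k\le e^{L/100}$, and that $D\le n^2L^{-24}$.

Consider a finite family $(q_s)_{s\in w}$ in the unit ball of $\R^D$, with mean $m_w$ and convex hull $K_w$. Define
\[
\nu_w(x)=\max_{s\in w}\ip{x}{q_s-m_w}+\zeta|x|,\qquad P_w=\{x:\nu_w(x)\le1\},
\]
and let $\mu_w$ be the log-concave probability measure with density proportional to $e^{-\nu_w}$. We have $\zeta|x|\le\nu_w(x)\le3|x|$. Since $\nu_w$ is positively homogeneous, it has the Gamma distribution of shape $D$ under $\mu_w$, so its mean is $D$. The body $P_w$ is the polar of the $\zeta$-neighborhood of $K_w-m_w$. Therefore, for $c>0$,
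\begin{equation}\label{eq:polar}
\sup_{x\in P_w}\ip x\delta\le c\quad\Longrightarrow\quad cm_w+\delta\text{ is within distance }c\zeta\text{ of }cK_w .
\end{equation}

We describe this geometry by a finite amount of data. Lemmas and propositions that are not proved where they are stated are proved in the appendices.

\begin{lem}\label{lem:summary}
To each such family one can assign a \emph{summary} $(\hat m_w,\Sigma_w)$ and a finite \emph{net} $\Net_w\subset\R^D$ with the following properties.
\begin{enumerate}
\item[(a)] $|\hat m_w|\le1$, $|\hat m_w-m_w|\le\zeta^3$, and $\Cov(\mu_w)\preceq\Sigma_w\preceq2\Cov(\mu_w)\preceq\zeta^{-3}I$.
\item[(b)] For each $x\in P_w$ some $x'\in\Net_w$ has $|\Sigma_w^{-1/2}(x-x')|\le\rho$. The set $\Sigma_w^{-1/2}\Net_w$ has Gaussian width and radius at most $4L^2$.
\item[(c)] Over all families, there are at most $\exp(CD^2L)$ summaries and at most $\exp(e^{Ck})$ nets.
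\end{enumerate}
\end{lem}

\section{Steering a Random Sequence}\label{sec:steer}

Let $N=B^{3kL}$, so that $\log N\le C\sqrt D\,L^{18}$. This section proves the following theorem.

\begin{thm}[Steering]\label{thm:steer}
Let $y_1,\dots,y_N$ be random vectors in the unit ball of $\R^D$, adapted to a filtration $\F_0\subseteq\dots\subseteq\F_N$ on a finite probability space. There are a deterministic time $t$ and $\F_{s-1}$-measurable weights $\lambda_s\in[0,1]$, vanishing for $s\le t$, such that $X=\sum_s\lambda_sy_s$ satisfies
\[
\E\sum_s\lambda_s\ge\frac1{20},\qquad \E\Big(\sum_s\lambda_s\Big)^2\le5,\qquad \E\big|X-\E[X\mid\F_t]\big|\le e^{-L/5}.
\]
\end{thm}

We first steer the conditional means $q_s=\E[y_s\mid\F_{s-1}]$, and we allow ourselves to see a whole window before weighting it. Both liberties are removed in Section~\ref{sec:online}.

\subsection{Random windows}

Arrange the rounds as the leaves of a complete $B$-ary tree of height $3kL$. We identify a node $w$ with its interval of rounds and apply Section~\ref{sec:block} to $(q_s)_{s\in w}$.

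Independently of the sequence, draw a uniform leaf $t$, and let $u_h$ be its ancestor of height $h$. For each $h<3kL$, independently draw $w_h$ uniformly among the later siblings of $u_h$. If $u_h$ is a last child, put $w_h=u_h$. Write $\omega$ for the whole draw. We use $L$ \emph{groups} of $k$ \emph{windows}:
\[
w_{g,j}=w_{3k(g-1)+2j-1},\qquad 1\le g\le L,\quad 1\le j\le k.
\]
Thus one height is skipped between windows of a group, and more than $k$ heights are skipped between groups. Write $\hat m_{g,j},\Sigma_{g,j},\Net_{g,j}$ for the data of $w_{g,j}$.

Call $t$ \emph{regular} if $u_h$ is not a last child at any of these $kL$ heights. This fails with probability at most $kL/B$. For regular $t$, the windows are disjoint, come after $t$, and occur in order of height.

Fix $\omega$ with $t$ regular, and condition on $\F_t$. The summaries and nets then have a joint law, which we call the \emph{real law}. We compare it with the following \emph{ideal law} $\Pid$. All summaries are drawn independently from their real marginals. Then, independently for each group, the nets of the group are drawn from their real conditional law given the summaries of that group. (If that tuple of summaries has real probability zero, all its nets are $\{0\}$.) In particular, different groups are independent under $\Pid$.

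\begin{lem}\label{lem:indep}
Let $\mathrm{TV}$ be the total variation distance between the real and ideal laws, taken to be $0$ for irregular $t$. Averaging over $\omega$ and $\F_t$, we have $\E\,\mathrm{TV}\le e^{-L/4}$.
\end{lem}

The next lemma is the source of the exponent $\sqrt D$. Let $Y_g$ be the $D\times k$ matrix with columns $\hat m_{g,1},\dots,\hat m_{g,k}$. Say that a matrix $Y$ is \emph{heavy} for $\Sigma$ if $\Sigma^{1/2}Y$ has more than $2n$ singular values exceeding $\sigma$.

\begin{lem}\label{lem:light}
For every fixed sequence $q_1,\dots,q_N$ in the unit ball and every $g<L$,
\[
\frac1k\sum_{i=1}^k\Prob_\omega\big(Y_g\text{ is heavy for }\Sigma_{g+1,i}\big)\le L^{-2}.
\]
\end{lem}

\subsection{The feedback rule}

A window of group $g$ has nominal weight $\beta_g=2^{-g}/k$. For each group we keep a residual $R^g$, which records how far its contribution is from what was planned at time $t$. The residual passes through $2k$ steps. In steps $1,\dots,k$, during group $g$, it accumulates, and we restrain it by adjusting the total weight of each window. In steps $k+1,\dots,2k$, during group $g+1$, we remove it by shifting weight inside each window. The residual of the last group is not removed, but that group has negligible weight.

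Algorithm~\ref{alg:steer} gives the details, with $\phi(x)=\sqrt x/(1+\sqrt x)$. The matrix $S^g_j$ measures how large a residual can be tolerated after step $j$, and it is known at time $t$. The backward pass also defines $a_{g,j}$, $v^g_j$ and $U^g_j$, each as a function of a single summary.

\begin{algorithm}[ht]
\caption{Steering, given $\omega$ with $t$ regular and given $\F_t$}\label{alg:steer}
\begin{algorithmic}
\STATE \emph{Backward pass.} Set $S^L_k=I$, and $S^g_{2k}=\zeta^2I$ for $g<L$.
\FOR{$g=L,\dots,1$}
\FOR{$j=2k,\dots,k+1$ (skip this loop if $g=L$)}
\STATE With $i=j-k$ and $S=S^g_j$, let $H=(\beta_{g+1}a_{g+1,i})^2\,\Sigma_{g+1,i}^{-1}$
\STATE $U^g_j=\theta^2S^{1/2}\phi(S^{-1/2}HS^{-1/2})S^{1/2}$, \quad $S^g_{j-1}=S^g_j+\Ei U^g_j$
\ENDFOR
\FOR{$j=k,\dots,1$}
\STATE $a_{g,j}=\min\big\{1,\ \sqrt\theta\,/\,|(S^g_j)^{-1/2}\beta_g\hat m_{g,j}|\big\}$, \quad $v^g_j=\beta_ga_{g,j}\hat m_{g,j}$
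\STATE $U^g_j=v^g_j(v^g_j)^\top$, \quad $S^g_{j-1}=S^g_j+\Ei U^g_j$
\ENDFOR
\ENDFOR
\STATE \emph{Forward pass.} Set $R^g_0=0$ for all $g$, and $\delta_{1,j}=0$ for all $j$.
\FOR{each window $w=w_{g,j}$, in order of time}
\STATE $\tau=(v^g_j)^\top(S^g_{j-1})^{-1}R^g_{j-1}$, \quad $R^g_j=R^g_{j-1}+(1-\tau)v^g_j-\Ei v^g_j$
\STATE If $g>1$: \ $\delta_{g,j}=-U^{g-1}_{k+j}(S^{g-1}_{k+j-1})^{-1}R^{g-1}_{k+j-1}$, \quad $R^{g-1}_{k+j}=R^{g-1}_{k+j-1}+\delta_{g,j}$
\STATE The window \emph{passes} if $|\tau|\le\frac12$ and $\max_{x\in\Net_w}\ip x{\delta_{g,j}}+\rho\,|\Sigma_w^{1/2}\delta_{g,j}|\le\frac12\beta_ga_{g,j}$
\STATE If it passes, let $c=(1-\tau)\beta_ga_{g,j}$ and choose $\lambda^\omega_s\ge0$ for $s\in w$ with
\STATE \qquad $\sum_{s\in w}\lambda^\omega_s=c$ \ and \ $\big|\sum_{s\in w}\lambda^\omega_sq_s-(1-\tau)v^g_j-\delta_{g,j}\big|\le2c\zeta$
\ENDFOR
\STATE All other weights $\lambda^\omega_s$ are zero.
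\end{algorithmic}
\end{algorithm}

When a window passes, Lemma~\ref{lem:summary}(b) gives $\sup_{x\in P_w}\ip x{\delta_{g,j}}\le c$, so the required weights exist by \eqref{eq:polar}. They are determined by the end of the window. A window of group $g$ receives weight at most $3\beta_g/2\le1$, and all the weights together sum to at most $3/2$.

In both phases $U^g_j\preceq\theta S^g_j$. If we put $v^g_j=0$ for $j>k$, then each residual follows the recursion of the next lemma.

\begin{lem}\label{lem:feedback}
Let $r\le k$, and let $(U_j,v_j)_{1\le j\le r}$ be independent pairs with $v_jv_j^\top\preceq U_j\preceq\theta S_j$, where $S_r\succ0$ is deterministic and $S_{j-1}=S_j+\E U_j$. Put
\[
A_j=I-U_jS_{j-1}^{-1},\qquad R_0=0,\qquad R_j=A_jR_{j-1}+v_j-\E v_j .
\]
There is an event $\Ev$, determined by these pairs and of probability at least $1-e^{-L^2/100}$, on which
\[
\|S_r^{-1/2}A_r\cdots A_1S_0^{1/2}\|_{\rm op}\le2\qquad\text{and}\qquad|S_r^{-1/2}R_r|\le\sqrt k.
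\]
Moreover, $\Prob(\Ev\text{ and }|\ip a{S_r^{-1/2}R_r}|>x)\le2e^{-x^2/48}$ for every unit vector $a$ and every $x>0$.
\end{lem}

Say that the algorithm \emph{succeeds} if every window passes and $|R^g_{2k}|\le2\zeta\sqrt k$ for all $g<L$. This event depends only on the summaries and nets.

\begin{prop}\label{prop:success}
Under $\Pid$, the algorithm succeeds with probability at least $1-e^{-L}$.
\end{prop}

Proposition~\ref{prop:success} needs no assumption on the sequence, because the factors $a_{g,j}$ shrink any window whose contribution could not be corrected. The real issue is whether they leave any weight. Define
\[
\pi_g=\frac1k\sum_{i=1}^k\Pid(Y_g\text{ is heavy for }\Sigma_{g+1,i}).
\]

\begin{prop}\label{prop:mass}
If $\pi_g\le1/32$ for all $g<L$, then $\sum_{j=1}^k\Pid(a_{g,j}=1)\ge k/2$ for all $g$.
\end{prop}

\subsection{Choosing the weights online}\label{sec:online}

\begin{proof}[Proof of Theorem~\ref{thm:steer}]
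For regular $t$ let $z^\omega=\sum_{g}\sum_{j\le k}\Ei v^g_j$. This vector is $\F_t$-measurable and has norm at most $1$. For irregular $t$ set $\lambda^\omega=0$ and $z^\omega=0$.

\emph{Error.} The vectors $(1-\tau)v^g_j+\delta_{g,j}$ sum to $z^\omega+\sum_{g<L}R^g_{2k}+R^L_k$. On success we have $|R^L_k|\le3\cdot2^{-L}$, and so
\[
\Big|\sum_s\lambda^\omega_sq_s-z^\omega\Big|\le2L\zeta\sqrt k+3\cdot2^{-L}+3\zeta\le e^{-L/2}.
\]
The left side never exceeds $3$. By Proposition~\ref{prop:success} and Lemma~\ref{lem:indep}, its expectation over $\omega$ and the sequence is at most $4e^{-L/4}$.

\emph{Weight.} By Lemmas~\ref{lem:indep} and~\ref{lem:light}, $\E[\pi_g;\ t\text{ regular}]\le2L^{-2}$. Hence, with probability at least $1-65/L$, the time $t$ is regular and every $\pi_g$ is at most $1/32$. On success, each window of the first group with $a_{1,j}=1$ receives weight at least $1/(4k)$. Propositions~\ref{prop:success} and~\ref{prop:mass} and Lemma~\ref{lem:indep} now give
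\[
\E\sum_s\lambda_s^\omega\ge(1-65/L)\big(\tfrac18-e^{-L}\big)-e^{-L/4}\ge\tfrac1{10}.
\]

\emph{Removing the look-ahead.} Fix $t$, and let $\alpha_s$ and $z$ be the averages of $\lambda^\omega_s$ and $z^\omega$ over the choice of windows. Put $\lambda_s=\E[\alpha_s\mid\F_{s-1}]$. If $\sum_{s\in w}\alpha_s\le b$ always holds on an interval $w$, then
\begin{equation}\label{eq:second}
\E\Big(\sum_{s\in w}\lambda_s\Big)^2\le2\,\E\sum_{s\in w}\lambda_s\sum_{s'\in w,\ s'\ge s}\lambda_{s'}=2\,\E\sum_{s\in w}\lambda_s\sum_{s'\in w,\ s'\ge s}\alpha_{s'}\le2b^2 .
\end{equation}
With $b=3/2$ this is the second claim of the theorem.

For regular $t$, the nodes that can be drawn as windows are pairwise disjoint. If $w$ is drawn with probability $b_w$, then $\sum_{s\in w}\alpha_s\le b_w$. The vector $\Delta_w=\sum_{s\in w}(\lambda_sy_s-\alpha_sq_s)$ is determined by the end of $w$. It has mean zero given the history before $w$, because its $s$th term has mean zero given $\F_{s-1}$. These vectors are therefore orthogonal in $L^2$, and \eqref{eq:second} gives
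\[
\E\Big|X-\sum_s\alpha_sq_s\Big|^2=\sum_w\E|\Delta_w|^2\le6\sum_wb_w^2 .
\]
A height $h$ contributes to $\sum_wb_w^2$ the reciprocal of the number of later siblings of $u_h$. So the average of $\sum_wb_w^2$ over $t$ is at most $kL(1+\log B)/B$.

It follows that $\E|X-z|\le5e^{-L/4}$ on average over $t$. Since the total weight is at most $3/2$, at least a $1/30$ fraction of the times $t$ have $\E\sum_s\lambda_s\ge1/20$. By Markov's inequality, one of them has $\E|X-z|\le200e^{-L/4}$. As $z$ is $\F_t$-measurable, $\E|X-\E[X\mid\F_t]|\le400e^{-L/4}\le e^{-L/5}$.
\end{proof}

\section{Calibration via Steering and the Minimax Theorem}

In Propositions~\ref{prop:bayes} and~\ref{prop:worst}, the set $\Y$ lies in the Euclidean unit ball of $\R^d$ and $0<\eps\le1/2$. We first let the forecaster divide each round among several forecasts.

\begin{defn}
A \emph{splitting forecaster} has a finite set of bins. In round $s$ it assigns them weights $\kappa_s(b)\ge0$ that sum to $1$ and depend only on past outcomes. Each bin $b$ has a label $p_b\in\Y$, chosen from past outcomes no later than the first round in which $b$ has positive weight. The \emph{error} is $\sum_b|\sum_s\kappa_s(b)(y_s-p_b)|$.
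\end{defn}

Let $D=d+1$, and choose an integer $L=O(\log(d/\eps))$ with $L\ge C_0\log D$ and $80e^{-L/5}\le\eps$. Let $N$ be as in Section~\ref{sec:steer}, and put $m=\lceil10^5/\eps\rceil$ and $T_0=mN$. Let $\Y_0\subseteq\Y$ be an $\eps$-net with at most $(3/\eps)^d$ points.

\subsection{Calibration against a known distribution}

\begin{prop}\label{prop:bayes}
For every distribution on $\Y_0^{T_0}$, some splitting forecaster with at most $1+80T_0/\eps^2$ bins has expected error at most $5\eps T_0$.
\end{prop}

\begin{proof}
We add bins one at a time. Call a round \emph{free} if the bins defined so far leave at least $\eps$ of its weight unassigned. This is known before the round. Suppose that the expected number of free rounds exceeds $\eps T_0$.

Divide the free rounds into consecutive batches of $N$. Let $f_i$ be the probability that batch $i$ is completed, with $f_0=1$. Then $\sum_{i=1}^mf_i\ge\eps m-1$. The indices with $f_i<\eps/2$ contribute at most $\eps m/2$ to this sum. Those with $f_i<(1-10^{-4})f_{i-1}$ contribute at most $10^4\sum_i(f_{i-1}-f_i)\le10^4$. Hence some $i$ has both $f_i\ge\eps/2$ and $f_i\ge(1-10^{-4})f_{i-1}$.

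Condition on the completion of batch $i-1$, at time $s_0$ (with $s_0=0$ if $i=1$). Let $s_1,\dots,s_N$ be the rounds of batch $i$, with $s_j=\infty$ if there is no such round. Apply Theorem~\ref{thm:steer} to the vectors $(y_{s_j},1)/\sqrt2$, replaced by $0$ when $s_j=\infty$, taking $\F_j$ to be the history up to time $\min\{s_j,T_0\}$. By Cauchy--Schwarz,
\[
\E\sum_{j:\,s_j<\infty}\lambda_j\ge\frac1{20}-\sqrt{5\cdot10^{-4}}\ge\frac1{40}.
\]

Write $X=(X',X'')$ and $\E[X\mid\F_t]=(z',z'')$ in $\R^d\times\R$. Open a bin with label $p=z'/z''$, which lies in $\Y$ by convexity. If $z''=0$, then $z'=0$ and any label will do. Give the bin weight $\eps\lambda_j$ in round $s_j$. This weight is available and is known before the round. Since $z'=pz''$,
\[
\Big|\sum_{j:\,s_j<\infty}\lambda_j(y_{s_j}-p)\Big|=\sqrt2\,\big|(X'-z')-p(X''-z'')\big|\le2\big|X-\E[X\mid\F_t]\big|.
\]
The right side has expectation at most $\eps/40$. So the expected error of the new bin is at most $\eps$ times its expected weight. Without the conditioning, its expected weight is at least $\eps^2/80$.

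The process therefore stops after at most $80T_0/\eps^2$ bins, whose total expected error is at most $\eps T_0$. The expected unassigned weight is then at most $2\eps T_0$. We give it to one more bin with a fixed label, at an expected cost of at most $4\eps T_0$. This bin also takes all the weight after a history of probability zero.
\end{proof}

\subsection{Calibration against an adversary}

\begin{prop}\label{prop:worst}
Some splitting forecaster with at most $M=\lceil CdT_0^2/\eps^5\rceil$ bins has error at most $8\eps T_0$ on every sequence in $\Y^{T_0}$.
\end{prop}

\begin{proof}
The set $\Y_0^{T_0}$ is finite, and errors lie in $[0,2T_0]$. By the minimax theorem and Proposition~\ref{prop:bayes}, some finite mixture of forecasters, each with at most $1+80T_0/\eps^2$ bins, has expected error at most $6\eps T_0$ on every sequence in $\Y_0^{T_0}$.

Draw $\lceil CdT_0/\eps^3\rceil$ forecasters independently from this mixture. By Hoeffding's inequality and a union bound, for some draw their average error is at most $7\eps T_0$ on all of these sequences. Run them side by side, giving each an equal share of every round. The error of the combined forecaster is that average. Rounding arbitrary outcomes to $\Y_0$ adds at most $\eps T_0$.
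\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\Y$ lies in the Euclidean unit ball and that errors are Euclidean. Let $T\ge M/\eps^2$. Divide time into $T_0$ periods of length $\lfloor T/T_0\rfloor$, and feed the average outcome of each period to the forecaster of Proposition~\ref{prop:worst}. In each round of a period, draw a bin $b_s$ according to the weights for that period, and announce its label. The fewer than $T_0$ leftover rounds cost at most $2\eps T$.

With the weights in place of the draws, the error is at most $8\eps T$ on every sequence. For each bin $b$, the discrepancy $\sum_s(\mathbf 1[b_s=b]-\kappa_s(b))(y_s-p_b)$ is a martingale, with second moment at most $4\,\E\sum_s\kappa_s(b)$. By Cauchy--Schwarz, the expected norms of these discrepancies sum to at most $2\sqrt{MT}\le2\eps T$. Merging bins with equal labels cannot increase the error, so $\E\Cal_T\le12\eps T$. Also $\log(M/\eps^2)\le C\sqrt d\log^{18}(d/\eps)$.

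For a general norm, translate $\Y$ so that it contains $0$. By John's theorem, a linear change of variables gives $|x|\le\|x\|\le\sqrt d\,|x|$ for all $x$. Now apply the Euclidean case with $\eps/(12\sqrt d)$ in place of $\eps$.
\end{proof}

\subsection{Optimality and swap regret}

The following lower bound is not new. It is the randomly labelled tree argument of \cite{Peng,Tang}, and Tang credits to Zou the idea of using a fresh test in each round. We include its short proof in Appendix~\ref{app:lower} in order to cover all three outcome sets in one statement.

\begin{prop}\label{prop:lower}
Let $\Y\subset\R^d$ be the simplex with the $\ell_1$ norm, the Euclidean ball with the $\ell_2$ norm, or $[0,1]^d$ with the $\ell_\infty$ norm. If $h\ge1$ is an integer, $d\ge4h^2$ and $T\le2^{h-1}$, then some oblivious adversary forces $\E\Cal_T\ge T/(16h)$.
\end{prop}

\begin{cor}\label{cor:tight}
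For each of these three sets, all $d\ge16$ and all $0<\eps\le1/40$,
\[
\frac1C\min\Big\{\frac1\eps,\sqrt d\Big\}\ \le\ \log T^*(\Y,\eps)\ \le\ C\min\Big\{\frac1\eps,\sqrt d\Big\}\log^{18}\frac d\eps .
\]
\end{cor}

\begin{proof}
For the lower bound take $h=\min\{\lfloor\sqrt d/2\rfloor,\lfloor1/(20\eps)\rfloor\}$ in Proposition~\ref{prop:lower}. For the upper bound combine Theorem~\ref{thm:main} with the bound $\log T^*\le C\eps^{-1}\log d$ of \cite{FM}.
\end{proof}

Best responses to calibrated forecasts have low swap regret \cite{FV97}, so the bound carries over to online linear optimization.

\begin{cor}\label{cor:swap}
Let $\mathcal X,\Y\subset\R^d$ be compact convex sets with $|\ip xy|\le1$ on $\mathcal X\times\Y$, and let $0<\eps\le1/2$. For every $T\ge\exp(C\sqrt d\log^{18}(d/\eps))$, some learner playing $x_s\in\mathcal X$ against adaptive losses $y_s\in\Y$ guarantees
\[
\E\sup_{\psi:\mathcal X\to\mathcal X}\ \sum_{s=1}^T\ip{x_s-\psi(x_s)}{y_s}\le\eps T .
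\]
\end{cor}

\begin{proof}
Project onto the span of $\mathcal X$, where $\|v\|=\max_{x\in\mathcal X}|\ip xv|$ is a norm and $\Y$ has diameter at most $2$. On forecast $p$, play a fixed minimizer $x(p)$ of $\ip xp$. Since $\ip{x(p)-\psi(x(p))}p\le0$, the displayed sum is at most $2\Cal_T$.
\end{proof}

Through the sequence form, this applies to a player with $d$ sequences in an extensive-form game of perfect recall.

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:summary}]
We drop the subscript $w$. The measure $\mu$ is the law of $\Gamma\xi$, where $\xi$ is uniform on $P$ and $\Gamma$ is an independent Gamma variable of shape $D+1$. Hence
\[
\Cov(\mu)\succeq\E[\Gamma^2]\Cov(\xi)\succeq(D+1)^2\Cov(\xi).
\]
Since $P$ contains the ball of radius $1/3$, the diameter bound in (F1) gives $\Cov(\mu)\succeq I/9$. In the other direction, $\E_\mu|x|^2\le D(D+1)/\zeta^2\le\zeta^{-3}/2$. Obtain $\Sigma$ by rounding the entries of $\frac32\Cov(\mu)$ to multiples of $\zeta$, and take $\hat m$ from a fixed $\zeta^3$-net of the unit ball. This gives (a) and the count of summaries.

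Because $\Sigma\succeq(D+1)^2\Cov(\xi)$, the width bound in (F1) gives $\gw(\Sigma^{-1/2}P)\le C\log^2D\le L^2$. This set contains $0$, so its radius is at most $\sqrt{2\pi}L^2$. By (F3), $P$ contains a $(\rho/2)$-net of size $e^{Ck}$ for the norm $|\Sigma^{-1/2}\cdot|$. Round its points to a fixed $\zeta$-net of the ball of radius $1/\zeta$, which has $\exp(O(DL))$ points, and call the result $\Net$. Rounding moves each point by at most $3\zeta$ in that norm, and it changes the Gaussian width by at most $3\zeta\sqrt D$. This gives (b) and the count of nets.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
For a node $u$, let $\F_u^-$ and $\F_u^+$ be the $\sigma$-fields just before $u$ and at its end. Let $Z$ be a random variable with at most $M$ values, let $u$ be uniform among $r$ consecutive nodes of the same height, and let $t\in u$, with $u$ and $t$ independent of the sequence. Writing $\mathrm H$ for entropy and $\mathrm I$ for mutual information,
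\[
\mathrm I(Z;\F_u^+\mid\F_t)\le\mathrm H(Z\mid\F_u^-)-\mathrm H(Z\mid\F_u^+).
\]
The right side telescopes over $u$, so its average is at most $(\log M)/r$.

By the chain rule, the expected divergence $\KL(\text{real}\,\|\,\text{ideal})$ is a sum of two kinds of terms.

The first is the mutual information, given $\F_t$, between the summary of a window $w_h$ and the earlier summaries of its group. The earlier windows lie in $u_{h-1}$. Given $u_h$ and $w_h$, this node is uniform among $B$ consecutive nodes. So each such term averages at most $CD^2L/B$.

The second is the mutual information, given $\F_t$, between all the summaries and nets of group $g+1$ and those of the earlier groups. The earlier windows lie in $u_{3kg-k}$. Given $u_{3kg}$ and the windows of group $g+1$, this node is uniform among $B^k$ consecutive nodes. So each such term averages at most $ke^{Ck}/B^k$.

Restricting to regular $t$ only drops nonnegative terms. The total is at most $e^{-L/2}$, and the inequalities of Pinsker and Jensen finish the proof.
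\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
Fix $i$, and let $h$ be the height of $w=w_{g+1,i}$. Put $u=u_{h+1}$, which is the parent of $w$, and $b=3kg-k$. The windows of group $g$ lie in $u_b\subset u$.

We couple $\omega$ with a random vector $x$ so that the values of $\ip x\cdot$ on the window means of group $g$ are nearly determined by $\omega$. We then show that the coupling carries too little information to achieve this when $Y_g$ is heavy.

\emph{The coupling.} Define a law $Q$ of $(\omega,x)$ as follows. Draw the part of $\omega$ at heights $\ge h$ as usual. Draw $x\sim\mu_u$, and descend uniformly from $u_h$ to $u_b$. Then, for $r=b,b-1,\dots,b-2k+1$, choose $u_{r-1}$ by the following rule. Let $\mathcal H_r$ be the part of $\omega$ drawn so far. For each child $c$ of $u_r$, put
\[
e_r(c,x)=\ip{x-\E_Q[x\mid\mathcal H_r]}{m_c-m_{u_r}} .
\]
This function is \emph{doubly centered}: its average over $c$ vanishes for each $x$, and its mean over $x$ given $\mathcal H_r$ vanishes for each $c$. Let $\chi_r$ be the doubly centered version of $\mathrm{sign}(e_r)$, obtained by subtracting its two partial means and adding back its overall mean. Then $|\chi_r|\le4$. With $\eta=L^{-4}$, choose $u_{r-1}=c$ with probability $(1+\eta\chi_r(c,x))/B$. Finally, complete the path uniformly and draw the remaining siblings as usual.

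Since $\chi_r$ is centered in $x$, the node $u_{r-1}$ is uniform given $\mathcal H_r$. So $\omega$ has its original law under $Q$.

\emph{The values have small variation.} Double centering gives
\[
\E_Q\ip x{m_{u_{r-1}}-m_{u_r}}=\eta\,\E_Q\avg_c\chi_re_r=\eta\,\E_Q\avg_c|e_r(c,x)| .
\]
Given $u$, the node $u_b$ is uniform and independent of $x$, so $\E_Q\ip x{m_{u_b}-m_u}=0$. Summing over $r$,
\[
\eta\sum_r\E_Q\avg_c|e_r(c,x)|=\E_Q\ip x{m_{u_{b-2k}}-m_u}\le\E_Q\,\nu_u(x)=D .
\]
Given $\mathcal H_r$ and $x$, a particular child is $u_{r-1}$ with probability at most $2/B$. It is $w_{r-1}$ with probability at most $2(2+\log B)/B\le3L/B$. Therefore
\[
V=\sum_r\big(|e_r(u_{r-1},x)|+2|e_r(w_{r-1},x)|\big)\qquad\text{satisfies}\qquad\E_QV\le8DL^5 .
\]
Let $Y$ be the matrix of exact means $m_{w_{g,j}}$. The parent of $w_{g,j}$ is $u_r$ with $r=b-2k+2j$. Telescoping from $u_b$ gives
\[
(Y^\top x)_j=\psi_j(\omega)+\ip x{m_{u_b}}+\sum_{r<r'\le b}e_{r'}(u_{r'-1},x)+e_r(w_{r-1},x),
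\]
where $\psi(\omega)\in\R^k$ does not depend on $x$. So the vector $f=Y^\top x-\psi(\omega)$ has $\sum_j|f_{j+1}-f_j|\le V$. Let $\mathcal A$ be the event that $\sum_j|f_{j+1}-f_j|\le\Lambda$, where $\Lambda=DL^8$. Then $Q(\mathcal A)\ge1-8L^{-3}$.

\emph{The coupling carries little information.} Let $Q'$ be the law under which $\omega$ has its original law and $x\sim\mu_w$ given $\omega$. Each biased step has divergence at most $16\eta^2$ from a uniform step. By the chain rule,
\[
\KL(Q\|Q')\le\E\KL(\mu_u\|\mu_w)+32k\eta^2 .
\]
Write $\Phi_c=\log\int e^{-\nu_c}$. Averaging over the children $c$ of any node $u$, we have $\avg_c\nu_c\le\nu_u$ pointwise, and hence
\[
0\le\avg_c\KL(\mu_u\|\mu_c)=\E_{\mu_u}[\avg_c\nu_c-\nu_u]+\avg_c\Phi_c-\Phi_u\le\avg_c\Phi_c-\Phi_u .
\]
Given $u$, each child equals $w$ with probability at most $2L/B$. So $\E\KL(\mu_u\|\mu_w)\le2L\,\E[\Phi_{u_h}-\Phi_{u_{h+1}}]$. These expected differences are nonnegative at every height, and their sum over all heights is at most $D\log(3/\zeta)\le2DL$. Averaging over $i$,
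\begin{equation}\label{eq:kl}
\avg_i\KL(Q\|Q')\le4DL^2/k+32nL^{-4}\le33nL^{-4}.
\end{equation}

\emph{Heavy matrices make $\mathcal A$ unlikely under $Q'$.} Fix $\omega$ for which $Y_g$ is heavy for $\Sigma_w$. Under $Q'$, the vector $f$ is log-concave. By Lemma~\ref{lem:summary}(a), its covariance $Y^\top\Cov(\mu_w)Y$ has more than $2n$ eigenvalues of size at least $\sigma^2/4$. Let $F$ be the span of the corresponding eigenvectors.

On $\mathcal A$, scan the coordinates of $f$, and start a new interval whenever the value differs by more than $\Lambda/n$ from the first value of the current interval. This produces at most $n$ intervals. So $f$ is within Euclidean distance $\sqrt k\Lambda/n$ of the space of step functions for some partition of $\{1,\dots,k\}$ into $n$ intervals. There are at most $(ek/n)^n=(eL^4)^n$ such partitions.

For each partition, choose an $n$-dimensional subspace of $F$ orthogonal to its step functions. By (F2), the projection of $f$ onto this subspace has norm at most $\sqrt k\Lambda/n$ with probability at most
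\[
\Big(\frac{C\sqrt k\,\Lambda}{n\sigma\sqrt n}\Big)^n=\Big(\frac{CDL^{19}}{n^2}\Big)^n\le(CL^{-5})^n .
\]
A union bound gives $Q'(\mathcal A\cap\{\text{heavy}\})\le e^{-n}$.

By data processing, $Q(\mathcal A\cap\{\text{heavy}\})\le(\KL(Q\|Q')+\log2)/n$. With \eqref{eq:kl}, the average over $i$ of $\Prob_\omega(\text{heavy})$ is at most $34L^{-4}+8L^{-3}\le L^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:feedback}]
Change coordinates so that $S_r=I$. Write $\bar U_j=\E U_j$, $\xi_j=v_j-\E v_j$ and $M_j=A_r\cdots A_{j+1}$, so that $R_r=\sum_jM_j\xi_j$. We reveal the pairs in the order $r,r-1,\dots,1$. Then $M_j$ is known before pair $j$. Define
\[
Z_j=M_jS_jM_j^\top+\frac14\sum_{i>j}M_i(U_i+\bar U_i)M_i^\top,\qquad Z_r=I .
\]
We have
\[
A_jS_{j-1}A_j^\top=S_{j-1}-2U_j+U_jS_{j-1}^{-1}U_j\preceq S_j+\bar U_j-(2-\theta)U_j,
\]
and therefore $Z_{j-1}-Z_j\preceq\frac54M_j(\bar U_j-U_j)M_j^\top$.

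Let $\chi_j$ be the indicator that $Z_i\preceq2I$ for all $i\ge j$, and put $\Delta_j=\chi_jM_j(\bar U_j-U_j)M_j^\top$. When $\chi_j=1$ we have $M_jU_jM_j^\top\preceq2\theta I$. So the martingale differences $\Delta_j$ have norm at most $2\theta$, and their conditional second moments sum to at most
\[
2\theta\sum_j\chi_jM_j\bar U_jM_j^\top\preceq2\theta(8+2\theta)I\preceq18\theta I .
\]
If $\chi_0=0$, then $\lambda_{\max}(\sum_j\Delta_j)>4/5$. By (F5), this has probability at most $De^{-1/(60\theta)}$.

Next, $\xi_j\xi_j^\top\preceq2(U_j+\bar U_j)\preceq4\theta S_j$, so $|\chi_jM_j\xi_j|^2\le8\theta$. By (F6), $|\sum_j\chi_jM_j\xi_j|\le\sqrt k$ except with probability $2e^{-1/(16\theta)}$. Let $\Ev$ be the event that this bound holds and $\chi_0=1$. It has the stated probability. On it, $M_0S_0M_0^\top\preceq2I$ and $|R_r|\le\sqrt k$.

Finally, fix a unit vector $a$, and put $\gamma_j=\ip a{M_j\xi_j}$ and $V=\sum_j(\gamma_j^2+\E[\gamma_j^2\mid M_j])$. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ shows that $\E\exp(s\sum_j\gamma_j-s^2V/2)\le1$ for every real $s$. Since $\xi_j\xi_j^\top+\E\xi_j\xi_j^\top\preceq3(U_j+\bar U_j)$, we have $V\le24$ on $\Ev$. Taking $s=\pm x/24$ gives the tail bound.
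\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:success}]
Fix $g$ and drop that superscript. All probabilities are under $\Pid$.

For $j\le k$ we have $\tau=\ip{S_{j-1}^{-1/2}v_j}{S_{j-1}^{-1/2}R_{j-1}}$. The first vector has norm at most $\sqrt\theta$ and is independent of the earlier steps. Lemma~\ref{lem:feedback}, applied to steps $1,\dots,j-1$, gives $\Pid(|\tau|>1/2)\le3e^{-L^2/200}$.

Now let $g<L$ and $j=k+i$. Abbreviate $\Sigma=\Sigma_{g+1,i}$, $\Net=\Net_{g+1,i}$, $\delta=\delta_{g+1,i}$ and $\beta=\beta_{g+1}a_{g+1,i}$. Then $\Sigma^{1/2}\delta=G\,S_k^{-1/2}R_k$, where
\[
G=-\big(\Sigma^{1/2}U_jS_{j-1}^{-1/2}\big)\big(S_{j-1}^{-1/2}A_{j-1}\cdots A_{k+1}S_k^{1/2}\big)
\]
depends only on group $g+1$. Since $\phi(x)^2\le x$,
\[
U_jS_{j-1}^{-1}U_j\preceq U_jS_j^{-1}U_j\preceq\theta^4\beta^2\Sigma^{-1},
\]
so the first factor of $G$ has norm at most $\theta^2\beta$. By Lemma~\ref{lem:feedback} for steps $k+1,\dots,j-1$, the second factor has norm at most $2$, except with probability $e^{-L^2/100}$.

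Condition on summaries and nets of group $g+1$ for which this holds. Group $g$ is independent of them. Let $\Ev$ be the event of Lemma~\ref{lem:feedback} for steps $1,\dots,k$. On $\Ev$,
\[
\rho\,|\Sigma^{1/2}\delta|\le2\rho\theta^2\beta\sqrt k=2\beta L^{-2}.
\]
The vector $\mathbf 1_\Ev\Sigma^{1/2}\delta$ satisfies the hypothesis of (F4) with $K=14\theta^2\beta$. Apply (F4) to $\Sigma^{-1/2}\Net$ with $u=L$. Except with probability $2e^{-L^2}$, on $\Ev$ we obtain
\[
\max_{x\in\Net}\ip x\delta\le C\theta^2\beta L^3=C\beta/L .
\]
The two bounds sum to less than $\beta/2$, as required for the window to pass.

Lastly, apply Lemma~\ref{lem:feedback} to steps $1,\dots,k$ and to steps $k+1,\dots,2k$. Except with probability $2e^{-L^2/100}$, we get $|S_{2k}^{-1/2}R_{2k}|\le2\sqrt k$, which says that $|R_{2k}|\le2\zeta\sqrt k$. A union bound over the $O(kL)$ exceptional events completes the proof.
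\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mass}]
We use downward induction on $g$. For $g=L$ we have $S^L_j\succeq I$ and $\beta_L\le\sqrt\theta$, so every $a_{L,j}$ equals $1$. Now let $g<L$, assume the claim for $g+1$, and drop the superscript $g$.

Call a value $Y$ of $Y_g$ \emph{good} if $\sum_i\Pid(Y\text{ is heavy for }\Sigma_{g+1,i})\le k/4$. By independence and Markov's inequality, $Y_g$ is good with probability at least $7/8$. Fix a good $Y$ and put $W=\beta_gY/\theta$, so that $\|W\|_{\rm op}\le1$. Let $\mathcal G_i$ be the event that $a_{g+1,i}=1$ and that $Y$ is not heavy for $\Sigma_{g+1,i}$. By the induction hypothesis, $\sum_i\Pid(\mathcal G_i)\ge k/4$.

\emph{Step 1: the matrix $S_k^{-1/2}W$ has at most $3n$ singular values $\ge1$.} Suppose that it has more. Then so does $S_j^{-1/2}W$ for every $j\ge k$, because $S_j\preceq S_k$. Consider the potential
\[
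\Psi_j=\log\det(S_j+WW^\top)-\log\det S_j\ \ge\ 0 .
\]
Since $W$ has rank at most $k$, we have $\Psi_{2k}\le k\log(1+\zeta^{-2})\le3kL$.

Fix $j=k+i$ and change coordinates so that $S_j=I$. The definition of $U_j$ respects such changes, and it becomes $U_j=\theta^2\phi(H)$. Write $\bar U=\Ei U_j\preceq I$. Let $\Pi$ be the projection onto the eigenvectors of $WW^\top$ with eigenvalue at least $1$. By concavity of $\log\det$,
\begin{align*}
\Psi_j-\Psi_{j-1}&=\log\det(I+\bar U)-\log\det\big(I+\bar U^{1/2}(I+WW^\top)^{-1}\bar U^{1/2}\big)\\
&\ge\tfrac12\tr\big(\bar U\,(I-(I+WW^\top)^{-1})\big)\ \ge\ \tfrac14\tr(\Pi\bar U).
\end{align*}

On $\mathcal G_i$, the bound $|\Sigma_{g+1,i}^{1/2}Yc|\le\sigma|c|$ holds for all $c$ in a subspace of $\R^k$ of codimension at most $2n$. Intersect this subspace with the span of the right singular vectors of $W$ whose singular values are at least $1$. The intersection has dimension at least $n$. Let $J$ be the projection onto it, and let $\Pi'$ be the projection onto its image under $W$. Then $\Pi'\preceq\Pi$, the rank of $\Pi'$ is at least $n$, and $WJW^\top\succeq\Pi'$. Also $YJY^\top\preceq\sigma^2\Sigma_{g+1,i}^{-1}$, so
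\[
H=\frac{\beta_g^2}4\Sigma_{g+1,i}^{-1}\succeq\Big(\frac\theta{2\sigma}\Big)^2WJW^\top\succeq\Big(\frac\theta{2\sigma}\Big)^2\Pi' .
\]
The function $\phi$ is operator monotone, being the composition of $\sqrt x$ and $x/(1+x)$. Hence $\phi(H)\succeq\frac\theta{4\sigma}\Pi'$, and on $\mathcal G_i$ we get $\tr(\Pi U_j)\ge\theta^3n/(4\sigma)=L^3/4$.

Summing over $i$ gives $\Psi_{2k}-\Psi_k\ge kL^3/64>3kL$, a contradiction.

\emph{Step 2: few windows of group $g$ are shrunk.} For $0\le j\le k$, let $\hat S_j=S_k+\sum_{j<i\le k}v_iv_i^\top$. For $j\ge1$ this matrix has mean $S_j$ and is independent of the summary of $w_{g,j}$. Let $\chi_j$ be the indicator that $v_j^\top\hat S_j^{-1}v_j\ge\theta/2$.

Condition on a summary for which $a_{g,j}<1$, and put $x=S_j^{-1}v_j$. Then $\ip x{v_j}=x^\top S_jx=\theta$. By Markov's inequality, $x^\top\hat S_jx\le2\theta$ with probability at least $1/2$. In that case Cauchy--Schwarz gives
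\[
v_j^\top\hat S_j^{-1}v_j\ge\frac{\ip x{v_j}^2}{x^\top\hat S_jx}\ge\frac\theta2 .
\]
Thus $\Pid(a_{g,j}<1)\le2\,\Ei\chi_j$.

Suppose that $Y_g$ is good. We have $\sum_jv_jv_j^\top\preceq\theta^2WW^\top$ and $S_k\succeq\zeta^2I$, so Step 1 gives
\[
\frac\theta4\sum_j\chi_j\le\sum_j\log(1+v_j^\top\hat S_j^{-1}v_j)=\log\frac{\det\hat S_0}{\det S_k}\le\log\det(I+\theta^2S_k^{-1}WW^\top)\le9nL+k\theta^2 .
\]
Hence $\sum_j\chi_j\le36k/L+4k/L^2\le k/8$. Since $Y_g$ fails to be good with probability at most $1/8$, we conclude that $\sum_j\Pid(a_{g,j}<1)\le2(k/8+k/8)=k/2$.
\end{proof}

\section{The matching lower bound}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let the norm be $\ell_r$, with dual exponent $r'$. Take the rounds to be the first $T$ leaves of a complete binary tree with $h$ levels. Reserve $4h$ coordinates for each level, and label each node $v$ independently with a uniform basis vector $e_v$ from the coordinates of its level. The outcome $y_s$ is $h^{-1/r}$ times the sum of the labels on the path to $s$. It lies in $\Y$.

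Let $\gamma_t=\sum_v(e_v-\E e_v)$, where $v$ ranges over the leaf $t$ and the right siblings of the nodes on its path. There are at most $h$ such nodes, and at most two on each level, so $\|\gamma_t\|_{r'}\le4h^{1/r'}$. None of them contains a round before $t$, so $\E\ip{\gamma_t}{p_t}=0$. Every round $s\ge t$ lies in one of them, so
\[
h^{1/r}\ip{\gamma_t}{y_s}\ge\mathbf 1[s\ge t]-\tfrac14\qquad\text{for all }s,t.
\]
Let $A$ be the set of rounds with a given forecast $p$. At least half of the pairs $(s,t)\in A^2$ have $s\ge t$. Testing against the average of $\gamma_t$ over $A$ gives
\[
4h^{1/r'}\Big\|\sum_{s\in A}(y_s-p)\Big\|_r\ge\frac{|A|}{4h^{1/r}}-\sum_{t\in A}\ip{\gamma_t}{p_t}.
\]
Summing over $p$ and taking expectations yields $\E\Cal_T\ge T/(16h)$.
\end{proof}

\end{document}
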